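# A SHORT COMPLEXITY PROOF FOR A FULL-NEWTON STEP INTERIOR-POINT ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the iteration bound of Zaoui, Benterki, Kraria and Raouache for the feasible full-Newton step algorithm generated by $\psi(t)=t^{7/4}$. In the variable $z=\mu/(xs)-e$, Bernoulli's inequality places the right-hand side of the Newton equation between $z$ and $z/(e-z)$, and the analysis reduces to one quadratic recurrence. Assume that the constraint matrix has full row rank, that the starting point is strictly feasible with $x^0=s^0=e$, and that $\theta=1/(10\sqrt n)$ and $0<\epsilon\le n$. We show that the duality gap falls below $\epsilon$ within $\lceil 10\sqrt n\log((n+\frac18)/\epsilon)\rceil$ iterations, which slightly improves the original bound. The same proof covers all the functions $\psi(t)=t^q$ with $1\le q\le 2$.

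**Mathematics Subject Classification.** 90C05, 90C51.

**Keywords.** Linear programming, interior-point methods, full-Newton step, algebraic equivalent transformation, iteration bound.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the linear optimization (LO) problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{LP}$$

together with its dual

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{LD}$$

Short-step primal-dual methods solve this pair by keeping the iterates near the central path while a barrier parameter decreases geometrically. Their analysis goes back to Kojima, Mizuno and Yoshise [7] and to Monteiro and Adler [10]. Textbook accounts are given in [11, 12].

Darvay [1] obtained further search directions by transforming the centering equation before linearizing it. In 2018, Darvay and Takács [3] introduced the transformation $\psi(xs/\mu)=\psi(\sqrt{xs/\mu})$ and analyzed the case $\psi(t)=t^2$. Kheirfam and Nasrollahi [6] extended their method to a parametric family of directions. Later, Illés, Rigó and Török [5] treated a class of transformations at once, through pointwise inequalities on the right-hand side of the scaled Newton system; see also Lee and Yun [8]. In that framework, the estimates depend on constants which must be established for the chosen function.

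In 2023, Zaoui, Benterki, Kraria and Raouache [13] took $\psi(t)=t^{7/4}$. Their main result [13, Theorem 4.7] states that, for $x^0=s^0=e$, update parameter $\theta=1/(10\sqrt n)$ and threshold $\beta=1/8$, the algorithm reaches $x^Ts<\epsilon$ within

$$10\sqrt n\,\log\frac{n+\kappa}{\epsilon},\qquad \kappa=\frac{3}{\sqrt[7]{2}},\tag{1}$$

iterations. This count is to be rounded up, as in [13, Lemma 4.6]; see Remark 5.3. Their proof measures proximity by the length of the scaled direction. It uses six lemmas, and it requires the sign or the monotonicity of several auxiliary functions with fractional powers.

Our aim is a simpler proof of this theorem, for the same algorithm and the same parameters. We follow the quantity $r=\|\mu/(xs)-e\|$ instead. This has two advantages. The function $\psi$ then enters only through Bernoulli's inequality, and the update of $\mu$ acts on $\mu/(xs)-e$ by an affine map. For $r\le\frac13$, one iteration gives

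$$r_{\rm new}\le\tfrac{21}{10}r^2+\tfrac1{10}\le\tfrac13,$$

and the theorem follows with $\kappa$ replaced by $\frac18$. No lemma of the earlier papers is used.

Several ingredients are not ours. The induction is the classical short-step scheme [7, 10]. The estimate of the second-order term by separating its positive and negative entries is the one used by Mizuno, Todd and Ye [9]. Controlling a direction by pointwise inequalities is the viewpoint of [5], and comparing it with the classical direction is close to the inexact Newton analysis of Gondzio [4]. What we add is the two-sided bound of Lemma 4.1 and its use with the measure $r$.

The paper is organized as follows. Section 2 fixes the notation and recalls the classical direction. Section 3 describes the direction and the algorithm of [13]. Section 4 contains the whole proof. Section 5 gives complements on other starting points, on the threshold $\beta$ and on rounding. Section 6 concludes.

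## 2. The central path and the classical direction

Products, quotients, powers and inequalities of vectors are taken coordinatewise, and so are scalar functions applied to vectors. We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. A triple $(x,y,s)$ is *strictly feasible* if

$$Ax=b,\qquad A^Ty+s=c,\qquad x>0,\qquad s>0.$$

Its duality gap is $c^Tx-b^Ty=x^Ts$. As in [13], we assume that $\operatorname{rank}A=m<n$ and that a strictly feasible starting point is given.

The central path consists of the strictly feasible triples with $xs=\mu e$ for some $\mu>0$. For $x,s>0$ and $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad z=z(x,s,\mu)=\frac{\mu e}{xs}-e=v^{-2}-e .$$

Linearizing $xs=\mu e$ gives the classical Newton equation

$$\frac{\Delta x}{x}+\frac{\Delta s}{s}=z .$$

The effect of a reduction of $\mu$ is described by the identity

$$z\big(x,s,(1-\theta)\mu\big)=(1-\theta)\,z(x,s,\mu)-\theta e.\tag{2}$$

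## 3. The search direction

Fix $a\in[\frac12,1]$ and let $\psi(t)=t^{2a}$. **The case of [13] is $a=\frac78$.** The values $a=\frac12$ and $a=1$ give the directions of [2] and [3], respectively.

With $w=xs/\mu$, the equation $\psi(w)=\psi(\sqrt w)$ reads $w^{2a}-w^a=0$. Its linearization is

$$a\,w^a(2w^a-e)\Big(\frac{\Delta x}{x}+\frac{\Delta s}{s}\Big)=w^a(e-w^a).$$

Since $w^{-1}=e+z$, the Newton system is

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \frac{\Delta x}{x}+\frac{\Delta s}{s}=\phi(z),\tag{3}$$

where

$$\phi(t)=\frac{(1+t)^a-1}{a\,\big(2-(1+t)^a\big)},\qquad -1<t<2^{1/a}-1 .$$

The domain of $\phi$ contains $(-1,1)$. The requirement that all entries of $z$ lie in this domain is the condition $v>2^{-1/(2a)}e$.

We use the usual scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. By (3),

$$d_x+d_s=p_v:=v\,\phi(z),\qquad d_x^Td_s=\frac{\Delta x^T\Delta s}{\mu}=0.\tag{4}$$

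System (3) is square and has a unique solution. Indeed, if its right-hand side is zero, then orthogonality gives $d_x=d_s=0$, and the rank assumption gives $\Delta y=0$.

For $a=\frac78$ we recover the vector

$$p_v=\frac{8v-8v^{11/4}}{14v^{7/4}-7e}$$

of [13]. The proximity measure of that paper is $\delta=\|p_v\|/2$.

### 3.1. The algorithm

> **Algorithm 3.1**
>
> **Input:** an accuracy $\epsilon>0$; the parameters $\theta=\frac1{10\sqrt n}$ and $\beta=\frac18$; a strictly feasible $(x^0,y^0,s^0)$ which, for $\mu^0=(x^0)^Ts^0/n$, satisfies $v>2^{-1/(2a)}e$ and $\delta<\beta$.
>
> Set $(x,y,s,\mu):=(x^0,y^0,s^0,\mu^0)$.
>
> **While** $x^Ts\ge\epsilon$:
> 1. set $\mu:=(1-\theta)\mu$;
> 2. solve (3);
> 3. set $(x,y,s):=(x+\Delta x,\ y+\Delta y,\ s+\Delta s)$.

We denote by $(x^k,y^k,s^k)$ the point obtained after $k$ iterations, and we put $\mu^k=(1-\theta)^k\mu^0$. If $\epsilon>n\mu^0$, no iteration is performed.

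## 4. Analysis of the algorithm

The first lemma is all that we need to know about $\phi$.

**Lemma 4.1.** *We have $\phi(t)\ge t$ on the domain of $\phi$, and $\phi(t)\le t/(1-t)$ for $|t|<1$.*

*Proof.* Put $u=(1+t)^a-1$, so that $u<1$. Bernoulli's inequality says that $(1+t)^\gamma\le1+\gamma t$ for $t>-1$ and $0\le\gamma\le1$. Use it with $\gamma=a$, and also with $\gamma=1-a$ in the identity $(1+t)^a=(1+t)/(1+t)^{1-a}$. This gives

$$\frac{at}{1+(1-a)t}\le u\le at .$$

Now $\phi(t)=\frac{u}{a(1-u)}$, and this expression increases with $u$ on $(-\infty,1)$. Hence

$$\phi(t)\ge\frac{t}{1-(2a-1)t},\qquad\text{and}\qquad \phi(t)\le\frac{t}{1-at}\quad\text{if }|t|<1,$$

with positive denominators. As long as its denominator is positive, $t/(1-\gamma t)$ is nondecreasing in $\gamma$. Since $2a-1\ge0$ and $a\le1$, both claims follow. $\square$

The next lemma describes one full step $(x_+,y_+,s_+)=(x+\Delta x,\,y+\Delta y,\,s+\Delta s)$.

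**Lemma 4.2.** *Let $(x,y,s)$ be strictly feasible, let $\mu>0$, and suppose that $r=\|z(x,s,\mu)\|\le\frac13$. Then the step is defined, the new point is strictly feasible, and*

$$x_+^Ts_+\le\big(n+\tfrac18\big)\mu,\qquad \|z(x_+,s_+,\mu)\|\le\tfrac{21}{10}\,r^2 .$$

*Proof.* Every $|z_i|$ is at most $\frac13$, so the step is defined. It preserves the linear constraints by (3). From (4) and $v^2=e/(e+z)$ we get

$$w_+:=\frac{x_+s_+}{\mu}=(v+d_x)(v+d_s)=e+h+d_xd_s,\qquad h=\frac{\phi(z)-z}{e+z}.\tag{5}$$

By Lemma 4.1, $\phi(z_i)$ lies between $z_i$ and $z_i/(1-z_i)$. Therefore

$$0\le h_i\le\frac{z_i^2}{1-z_i^2}\le\frac98z_i^2,$$

$$(p_v)_i^2=\frac{\phi(z_i)^2}{1+z_i}\le\max\Big\{\frac{z_i^2}{1+z_i},\ \frac{z_i^2}{(1-z_i)(1-z_i^2)}\Big\}\le\frac{27}{16}z_i^2 .$$

Summing over $i$, we obtain

$$e^Th\le\tfrac98r^2\le\tfrac18,\qquad \delta^2\le\tfrac{27}{64}r^2\le\tfrac3{64}.\tag{6}$$

The bound on $x_+^Ts_+=\mu(n+e^Th)$ follows.

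Since $d_xd_s\le(d_x+d_s)^2/4=p_v^2/4$, the positive entries of $d_xd_s$ add up to at most $\delta^2$. All its entries add up to zero, so the absolute values of the negative entries also add up to at most $\delta^2$. Thus (5) and (6) give

$$w_+\ge(1-\delta^2)e\ge\tfrac{61}{64}e,\qquad \|w_+-e\|\le e^Th+2\delta^2\le\tfrac{63}{32}r^2 .$$

The vectors $v+d_x=vx_+/x$ and $v+d_s=vs_+/s$ have the positive product $w_+$. Their sum is $v(2e+\phi(z))\ge v(2e+z)>0$. Hence both are positive, and so $x_+>0$ and $s_+>0$. Finally,

$$\|z(x_+,s_+,\mu)\|=\Big\|\frac{e-w_+}{w_+}\Big\|\le\frac{64}{61}\cdot\frac{63}{32}\,r^2\le\frac{21}{10}\,r^2.\qquad\square$$

We can now prove the iteration bound.

**Theorem 4.3.** *Let $\frac12\le a\le1$, let the starting point be strictly feasible with $x^0=s^0=e$, and let $0<\epsilon\le n$. Then Algorithm 3.1 is well defined, its iterates are strictly feasible, and it stops with $x^Ts<\epsilon$ after at most*

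$$\Big\lceil 10\sqrt n\,\log\frac{n+\frac18}{\epsilon}\Big\rceil$$

*iterations.*

*Proof.* Let $r_k=\|z(x^{k-1},s^{k-1},\mu^k)\|$ be the value of $r$ when the $k$-th Newton system is formed. Here $\mu^0=1$, so $r_1=\|\theta e\|=\frac1{10}$. If the point is strictly feasible and $r_k\le\frac13$, then Lemma 4.2 applies to the $k$-th step, and (2) gives

$$r_{k+1}\le\tfrac{21}{10}r_k^2+\tfrac1{10}\le\tfrac7{30}+\tfrac3{30}=\tfrac13.\tag{7}$$

By induction, Lemma 4.2 applies at every iteration. Hence, for $k\ge1$,

$$(x^k)^Ts^k\le\big(n+\tfrac18\big)(1-\theta)^k\mu^0<\big(n+\tfrac18\big)\mu^0\exp(-k\theta).\tag{8}$$

The right-hand side is at most $\epsilon$ as soon as $k\ge\theta^{-1}\log\big(\mu^0(n+\frac18)/\epsilon\big)$. $\square$

**Remark 4.4.** Since $\frac18<\kappa$, the case $a=\frac78$ proves [13, Theorem 4.7]. The case $a=1$ shows that the direction of Darvay and Takács also admits $\theta=1/(10\sqrt n)$, in place of the value $1/(12\sqrt n)$ used in [3].

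## 5. Complements

Nothing in this section is needed for Theorem 4.3. We first extend the bound to every input accepted by the algorithm.

**Proposition 5.1.** *Let $\frac12\le a\le1$. For any input satisfying the conditions of Algorithm 3.1, with $0<\epsilon\le n\mu^0$, the algorithm is well defined, its iterates are strictly feasible, and it stops after at most $\lceil10\sqrt n\log(\mu^0(n+\frac18)/\epsilon)\rceil$ iterations.*

*Proof.* By (7) and (8), it suffices to show that $r_1\le\frac13$. Let $v$, $z$, $p_v$ and $\delta$ refer to $(x^0,s^0,\mu^0)$, and put $r=\|z\|$.

Lemma 4.1 gives $(p_v)_i^2\ge z_i^2/(1+z_i)$ if $z_i\ge0$, and $(p_v)_i^2\ge z_i^2/\big((1-z_i)(1-z_i^2)\big)$ if $z_i<0$. In both cases $(p_v)_i^2\ge z_i^2/(1+|z_i|)$. Consequently,

$$\frac{r^2}{1+r}\le4\delta^2<\frac1{16},$$

which forces $r<\frac3{10}$.

Moreover, $z=v^{-2}-e\ge e-v^2$, and $e^Tv^2=n$ by the choice of $\mu^0$. Hence $e^Tz\ge0$, and (2) yields

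$$r_1^2\le r^2+n\theta^2<\tfrac9{100}+\tfrac1{100}<\tfrac19.\qquad\square$$

**Remark 5.2.** For $x^0=s^0=e$, the threshold $\beta=\frac18$ of [13] is respected whenever a Newton system is formed. Indeed, the map $r\mapsto\frac{21}{10}r^2+\frac1{10}$ also fixes $\frac17$, and $r_1<\frac17$. So (7) gives $r_k\le\frac17$ for all $k$, and (6) gives $\delta^2\le\frac{27}{64\cdot49}<\frac1{64}$.

**Remark 5.3.** Let $x^0=s^0=e$. The rounding in (1) cannot be omitted for every $\epsilon$. If $\epsilon=n\ge900$, at least one iteration is performed, whereas (1) is smaller than $30/\sqrt n\le1$.

For $0<\epsilon\le1$, however, (1) holds without rounding. Let $K$ be the number of iterations and put $L=\log\big((n+\frac18)/\epsilon\big)$. The gap after $K-1$ iterations is at least $\epsilon$, so $\epsilon\le(n+\frac18)(1-\theta)^{K-1}$. Comparing power series gives $-\log(1-\theta)\ge\theta/(1-\theta/2)$, and therefore

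$$K\le\frac L\theta+1-\frac L2 .$$

If $n\ge8$, then $L>2$, so $K\le L/\theta$, which is less than (1). If $n\le7$, then $\kappa>2$ shows that (1) exceeds $L/\theta$ by at least $10\log\frac{9}{7+1/8}>1$, and the claim follows again.

## 6. Conclusion

We have derived the complexity theorem of [13] from the inequalities $t\le\phi(t)\le t/(1-t)$, one estimate for the full step, and an induction. The argument lowers the additive constant in the bound to $\frac18$. It applies to all the exponents $2a\in[1,2]$, and it extends to the off-center starting points accepted by the algorithm. Since the algorithm itself is unchanged, we refer to [13] for numerical experiments.
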